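# A short proof of the second order KKT-invexity theorem for regular infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a minimization problem on a Banach space with twice Fréchet differentiable data, whose constraints are indexed by compact Hausdorff spaces and depend continuously on the index, as do their derivatives. Assuming a constraint qualification at every feasible point, de Oliveira, dos Santos, Osuna-Gómez and Rojas-Medar proved that such a problem is second order KKT-invex exactly when all its second order Karush–Kuhn–Tucker solutions are global minimizers. We give a short proof that uses only textbook functional analysis. If invexity fails, a certain value function is finite and sublinear, and any linear functional below it supplies the multipliers. A Mangasarian–Fromovitz condition at the feasible points is the only qualification needed.

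**Keywords** Infinite programming · Second order conditions · KKT-invexity · Hahn–Banach theorem

## 1 Introduction

This note concerns the problem

$$
\begin{aligned}
&\text{minimize } && f(x)\\
&\text{subject to } && g_\alpha(x)\le 0,\quad \alpha\in A,\\
& && h_\beta(x)=0,\quad \beta\in B,
\end{aligned}
\tag{IP}
$$

in which $f$, $g_\alpha$ and $h_\beta$ are real functions on a real Banach space $X$, and the index sets $A$ and $B$ are compact Hausdorff spaces.

For finite-dimensional problems with finitely many inequalities, Hanson [3] showed that invexity makes the Karush–Kuhn–Tucker (KKT) conditions sufficient for global optimality. Martin [6] found the weaker property that is equivalent to this sufficiency, and Ivanov [4] found its second order counterpart. In that setting linear programming duality is available; see the proof of Theorem 7 in Ivanov [5].

De Oliveira, dos Santos, Osuna-Gómez and Rojas-Medar [9, Theorem 4] carried the second order equivalence over to (IP), under the smoothness hypotheses and the qualification CQ($d$) recalled below. Theirs is the only earlier proof of this theorem that we know. It takes three propositions and a lemma. Its multipliers come from applying second order necessary conditions to an auxiliary problem. Those conditions rest in turn on a Fritz John theorem of de Oliveira and Rojas-Medar [8] and on the general theory of Ben-Tal and Zowe [1].

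Here the theorem is proved from one elementary estimate and one application of the Hahn–Banach theorem. No necessary optimality condition, duality theorem or theorem of the alternative is invoked. The point is that the negation of invexity is exactly the lower bound needed to make a sublinear value function finite. The multiplier of the objective then equals $1$ by construction, and all the KKT conditions follow from a single inequality. We keep the smoothness hypotheses of [9]. At each feasible point we assume a Mangasarian–Fromovitz condition, which the qualification of [9] implies.

The tools are classical. The identification of multipliers with subgradients of a value function is developed in Rockafellar [11] and, for conic linear problems, in Shapiro [12]. Zowe and Kurcyusz [14] obtain multipliers from a generalized open mapping theorem. Applying the Hahn–Banach theorem to a sublinear functional defined by an infimum is a device used by Pták [10] and Simons [13]. Montiel López and Ruiz Galán [7] derive multiplier rules for infinitely many inequalities from theorems of Hahn–Banach type. From [9] we take the linear maps of Sect. 2 and the usual computation that gives the easy implication. Our contribution is the short route to the theorem, and we claim no new duality principle.

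Section 2 fixes the hypotheses and notation. Section 3 recalls the second order conditions and proves the estimate. Section 4 contains the theorem, its proof and two examples about the constraint qualification.

## 2 Preliminaries

The following hypotheses carry the labels they have in [9].

- (H3) The functions $f$, $g_\alpha$ ($\alpha\in A$) and $h_\beta$ ($\beta\in B$) are twice Fréchet differentiable.
- (H5) For fixed $x,d,z\in X$, the quantities $g_\alpha(x)$, $g'_\alpha(x)d$, $g''_\alpha(x)(d,z)$ are continuous in $\alpha$, and $h_\beta(x)$, $h'_\beta(x)d$, $h''_\beta(x)(d,z)$ are continuous in $\beta$.

Both are in force from now on. Let $F$ be the feasible set of (IP). At $x\in F$, the active indices and the critical directions form the sets

$$
\begin{aligned}
A(x)&=\{\alpha\in A: g_\alpha(x)=0\},\\
D(x)&=\{d\in X: f'(x)d\le0,\ \ g'_\alpha(x)d\le 0\ (\alpha\in A),\ \ h'_\beta(x)d=0\ (\beta\in B)\}.
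\end{aligned}
$$

Note that $A(x)$ is compact and $0\in D(x)$. The spaces $C(A)$ and $C(B)$ carry the supremum norm, and $W=C(A)\times C(B)$ carries the norm $\|(u,v)\|=\|u\|+\|v\|$. We write $M(A)$ and $M(B)$ for the spaces of finite signed Radon measures, and $\langle\mu,u\rangle$ for the integral of $u$ against $\mu$.

Fix $x\in F$ and $d\in D(x)$. For $\xi=(\eta,\omega)\in X\times\mathbb R$ put

$$
\begin{aligned}
\varphi(\xi)&=f'(x)\eta+\omega f''(x)(d,d),\\
\psi(\xi)(\alpha)&=g'_\alpha(x)\eta+\omega g''_\alpha(x)(d,d),\\
\gamma(\xi)(\beta)&=h'_\beta(x)\eta+\omega h''_\beta(x)(d,d).
\end{aligned}
$$

These maps are linear in $\xi$, with values in $\mathbb R$, $C(A)$ and $C(B)$ respectively. For $w=(u,v)\in W$ let

$$
S(w)=\{\xi\in X\times\mathbb R_+ : \psi(\xi)\le u \text{ on } A(x),\ \ \gamma(\xi)=v\},
$$

where $\mathbb R_+=[0,\infty)$. The dependence of $\varphi,\psi,\gamma$ and $S$ on $(x,d)$ is left implicit.

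We use four standard theorems, all found in Folland [2], and no other cited result.

- *Uniform boundedness.* A pointwise bounded family of continuous linear functionals on a Banach space is bounded in norm.
- *Open mapping.* If $T$ is a bounded linear surjection between Banach spaces, there is $k>0$ such that every $v$ in the target equals $Tz$ for some $z$ with $\|z\|\le k\|v\|$.
- *Hahn–Banach.* If $p$ is a real-valued sublinear (subadditive and positively homogeneous) function on a real vector space, some linear functional $L$ satisfies $L\le p$.
- *Riesz.* For a compact Hausdorff space $K$, each bounded linear functional on $C(K)$ is integration against a unique element of $M(K)$. This measure is positive if the functional is.

## 3 Second order conditions and constraint qualifications

**Definition 1** ([9, Definition 1]) A point $x\in F$ is a *second order KKT solution* if for each $d\in D(x)$ there are $\lambda>0$, a positive $\mu\in M(A)$ and $\nu\in M(B)$ with

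$$
\lambda f'(x)z+\int_A g'_\alpha(x)z\,\mu(\mathrm d\alpha)+\int_B h'_\beta(x)z\,\nu(\mathrm d\beta)=0\quad\forall z\in X, \tag{1}
$$

$$
\int_A g_\alpha(x)\,\mu(\mathrm d\alpha)=0, \tag{2}
$$

$$
\lambda f''(x)(d,d)+\int_A g''_\alpha(x)(d,d)\,\mu(\mathrm d\alpha)+\int_B h''_\beta(x)(d,d)\,\nu(\mathrm d\beta)\ge0, \tag{3}
$$

$$
\lambda f'(x)d=0, \tag{4}
$$

$$
\int_A g'_\alpha(x)d\,\mu(\mathrm d\alpha)=0. \tag{5}
$$

*Remark 1* After division by $\lambda$ we may take $\lambda=1$. Conditions (4) and (5) follow from (1) with $z=d$, because its three terms are then nonpositive and sum to zero. Conditions (1) and (3) together are equivalent to

$$
\varphi(\xi)+\langle\mu,\psi(\xi)\rangle+\langle\nu,\gamma(\xi)\rangle\ge0\qquad\forall \xi\in X\times\mathbb R_+. \tag{6}
$$

Indeed, (6) is the sum of (1) at $z=\eta$ and $\omega$ times (3), while the choices $\xi=(\pm z,0)$ and $\xi=(0,1)$ recover (1) and (3). Thus $x$ is a second order KKT solution if and only if, for each $d\in D(x)$, some $\mu\ge0$ and $\nu$ satisfy (2) and (6).

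**Definition 2** The *Mangasarian–Fromovitz condition* (MF) holds at $x\in F$ if

1. every $v\in C(B)$ has the form $v(\beta)=h'_\beta(x)z$ for some $z\in X$;
2. some $\hat z\in X$ satisfies $g'_\alpha(x)\hat z<0$ for $\alpha\in A(x)$ and $h'_\beta(x)\hat z=0$ for $\beta\in B$.

We call (IP) *regular* if (MF) holds at every feasible point.

*Remark 2* The condition CQ($d$) of [9, Definition 2] consists of item 1 and the existence of $\hat z$ with

$$
g'_\alpha(x)\hat z+g''_\alpha(x)(d,d)<0\quad(\alpha\in A),\qquad h'_\beta(x)\hat z+h''_\beta(x)(d,d)=0\quad(\beta\in B).
$$

Theorem 4 of [9] assumes it for all $x\in F$ and all $d\in D(x)$. The case $d=0$ already gives (MF).

The constraint qualification enters only through the next estimate.

**Lemma 1** *Assume (H3) and (H5). Let (MF) hold at $x\in F$, and let $d\in D(x)$. There is $c\ge0$ such that, for every $w\in W$, the set $S(w)$ contains a point $\xi$ with $\varphi(\xi)\le c\|w\|$.*

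*Proof* Put $Gz=\psi(z,0)$ and $Hz=\gamma(z,0)$. By (H5) and compactness, the families $\{g'_\alpha(x)\}$ and $\{h'_\beta(x)\}$ are pointwise bounded. Hence $G$ and $H$ are bounded operators, by uniform boundedness. Since $H$ is onto, it has an open mapping constant $k$. Since $A(x)$ is compact, we may scale $\hat z$ so that $G\hat z\le-1$ on $A(x)$.

Given $w=(u,v)$, choose $z$ with $Hz=v$ and $\|z\|\le k\|v\|$, and set

$$
\eta=z+\|Gz-u\|\,\hat z .
$$

Then $H\eta=v$, and $G\eta\le Gz-\|Gz-u\|\le u$ on $A(x)$. So $\xi=(\eta,0)$ lies in $S(w)$, and

$$
\varphi(\xi)=f'(x)\eta\le\|f'(x)\|\Big(k\|v\|+\big(k\|G\|\|v\|+\|u\|\big)\|\hat z\|\Big)\le c\|w\|
$$

with $c$ independent of $w$. ∎

## 4 Sufficient conditions

### 4.1 Second order sufficient conditions

**Definition 3** ([9, Definition 7]) Problem (IP) is *second order KKT-invex* if to each pair $x,y\in F$ one can assign $d\in D(x)$, $\eta\in X$ and $\omega\ge0$ such that

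$$
\begin{aligned}
f(y)-f(x)&\ge f'(x)\eta+\omega f''(x)(d,d),\\
0&\ge g'_\alpha(x)\eta+\omega g''_\alpha(x)(d,d),\quad\alpha\in A(x),\\
0&=h'_\beta(x)\eta+\omega h''_\beta(x)(d,d),\quad\beta\in B.
\end{aligned}
$$

In the notation of Sect. 2, this asks for $d\in D(x)$ and $\xi\in S(0)$ with $\varphi(\xi)\le f(y)-f(x)$.

By Remark 2, the following theorem contains [9, Theorem 4].

**Theorem 1** *Assume (H3) and (H5), and let (MF) hold at every $x\in F$. Then (IP) is second order KKT-invex if and only if each of its second order KKT solutions is a global minimizer.*

*Proof* Let (IP) be second order KKT-invex, let $x$ be a second order KKT solution, and let $y\in F$. Take $d$ and $\xi\in S(0)$ from Definition 3, and then $\mu\ge0$ and $\nu$ satisfying (2) and (6) for this $d$. Since $g_\alpha(x)<0$ off $A(x)$, (2) shows that $\mu$ is concentrated on $A(x)$. Therefore

$$
f(y)-f(x)\ge\varphi(\xi)\ge\varphi(\xi)+\langle\mu,\psi(\xi)\rangle+\langle\nu,\gamma(\xi)\rangle\ge0,
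$$

and $x$ is a global minimizer.

Now suppose that (IP) is not second order KKT-invex. Then there are $x,y\in F$ such that, for every $d\in D(x)$,

$$
\varphi(\xi)>f(y)-f(x)\qquad\forall\xi\in S(0). \tag{7}
$$

Taking $d=0$ and $\xi=0$ gives $f(y)<f(x)$, so $x$ is not a global minimizer. We show that $x$ is nevertheless a second order KKT solution. Fix $d\in D(x)$ and define

$$
p(w)=\inf\{\varphi(\xi):\xi\in S(w)\},\qquad w\in W.
$$

By Lemma 1, every $S(w)$ is nonempty and $p(w)\le c\|w\|$. The definition of $S$ gives

$$
S(w)+S(w')\subset S(w+w'),\qquad S(tw)=tS(w)\quad(t>0). \tag{8}
$$

For any $\xi'\in S(-w)$ we have $S(w)+\xi'\subset S(0)$, so (7) yields $p(w)\ge f(y)-f(x)-\varphi(\xi')$. Thus $p$ is real-valued, and by (8) it is sublinear.

The Hahn–Banach theorem provides a linear functional $L\le p$ on $W$. It is bounded, since $\pm L(w)\le p(\pm w)\le c\|w\|$. By the Riesz theorem, $-L(u,v)=\langle\mu,u\rangle+\langle\nu,v\rangle$ for some $\mu\in M(A)$ and $\nu\in M(B)$. The inequality $L\le p$ now reads

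$$
\varphi(\xi)+\langle\mu,u\rangle+\langle\nu,v\rangle\ge0\qquad\text{whenever }\xi\in S(u,v). \tag{9}
$$

Choosing $(u,v)=(\psi(\xi),\gamma(\xi))$ in (9) gives (6). Choosing $\xi=0$ and $v=0$ gives $\langle\mu,u\rangle\ge0$ for every $u\in C(A)$ that is nonnegative on $A(x)$. Hence $\mu$ is positive, and the choices $u(\alpha)=\pm g_\alpha(x)$ give (2). As $d\in D(x)$ was arbitrary, $x$ is a second order KKT solution by Remark 1. ∎

### 4.2 The role of the constraint qualification

The examples below are not needed for the proof. The first shows that regularity is strictly weaker than the hypothesis stated in [9], where CQ($d$) also restricts the inactive indices.

*Example 1* Take the constraints of [9, Example 2]. Here $X=C([0,1])^2$, $A=B=[0,1]$, and for $x=(x_1,x_2)$,

$$
g_\alpha(x)=x_2(\alpha)^2-2x_2(\alpha),\qquad h_\beta(x)=x_1(\beta)-\int_0^\beta x_2(t)\,\mathrm dt .
$$

Let $x\in F$. Item 1 of (MF) holds because $h'_\beta(x)(v,0)=v(\beta)$. For item 2, put $\hat z_2=1-x_2$ and $\hat z_1(\beta)=\int_0^\beta\hat z_2(t)\,\mathrm dt$. Then $h'_\beta(x)\hat z=0$ for all $\beta$, and $g'_\alpha(x)\hat z=-2(x_2(\alpha)-1)^2=-2$ for $\alpha\in A(x)$. So Theorem 1 applies with any twice Fréchet differentiable objective.

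At the feasible point $x(t)=(t,1)$, however, $g'_\alpha(x)=0$ and $g''_\alpha(x)(d,d)=2d_2(\alpha)^2\ge0$. Thus CQ($d$) fails there for every $d$.

The second example shows that the qualification cannot simply be omitted, even for linear constraints in the plane.

*Example 2* Let $X=\mathbb R^2$ and $A=[0,1]$, with no equality constraints, and put

$$
f(x)=-x_1-x_2^3,\qquad g_\alpha(x)=\alpha x_1-\alpha^2x_2 .
$$

Condition (1) requires $\int_A\alpha\,\mu(\mathrm d\alpha)=\lambda$ and $\int_A\alpha^2\,\mu(\mathrm d\alpha)=-3\lambda x_2^2\le0$. The second relation forces the positive measure $\mu$ to be concentrated at $0$, and the first then gives $\lambda=0$. So there are no second order KKT solutions, and it is vacuously true that all of them are global minimizers.

Now take the feasible points $x=(0,0)$ and $y=(0,1)$. At $x$, all indices are active and all second derivatives vanish. Whatever $d$ is, a point $\xi=(\eta,\omega)\in S(0)$ satisfies $\eta_1\le\alpha\eta_2$ for all $\alpha\in(0,1]$, and hence $\eta_1\le0$. It follows that $\varphi(\xi)=-\eta_1\ge0>-1=f(y)-f(x)$. The problem is therefore not second order KKT-invex.

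## References

1. Ben-Tal, A., Zowe, J.: A unified theory of first and second order conditions for extremum problems in topological vector spaces. Math. Program. Stud. **19**, 39–76 (1982)
2. Folland, G.B.: Real Analysis. Wiley, New York (1984)
3. Hanson, M.A.: On sufficiency of the Kuhn–Tucker conditions. J. Math. Anal. Appl. **80**, 545–550 (1981)
4. Ivanov, V.I.: Second-order Kuhn–Tucker invex constrained problems. J. Glob. Optim. **50**, 519–529 (2011)
5. Ivanov, V.I.: Optimality conditions in vector optimization. arXiv:1311.1872 (2013)
6. Martin, D.H.: The essence of invexity. J. Optim. Theory Appl. **47**, 65–76 (1985)
7. Montiel López, P., Ruiz Galán, M.: Revisiting the Hahn–Banach theorem and nonlinear infinite programming. arXiv:1610.00885 (2016)
8. de Oliveira, V.A., Rojas-Medar, M.A.: Multi-objective infinite programming. Comput. Math. Appl. **55**, 1907–1922 (2008)
9. de Oliveira, V.A., dos Santos, L.B., Osuna-Gómez, R., Rojas-Medar, M.A.: Optimality conditions for nonlinear infinite programming problems. Optim. Lett. **9**, 1131–1147 (2015)
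10. Pták, V.: On a theorem of Mazur and Orlicz. Studia Math. **15**, 365–366 (1956)
11. Rockafellar, R.T.: Conjugate Duality and Optimization. SIAM, Philadelphia (1974)
12. Shapiro, A.: On duality theory of conic linear problems. In: Goberna, M.A., López, M.A. (eds.) Semi-Infinite Programming: Recent Advances, pp. 135–165. Kluwer, Dordrecht (2001)
13. Simons, S.: The Hahn–Banach–Lagrange theorem. Optimization **56**, 149–169 (2007)
14. Zowe, J., Kurcyusz, S.: Regularity and stability for the mathematical programming problem in Banach spaces. Appl. Math. Optim. **5**, 49–62 (1979)
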